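# Posterior consistency for causal networks under arbitrary intervention designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Castelletti & Peluso (2024) gave a closed-form marginal likelihood for directed acyclic graphs (DAGs) under stochastic hard interventions, and studied its posterior ratio consistency when the number of nodes $q$ is fixed. They conjectured that consistency extends to high dimensions when one type of data dominates and when $q$ exceeds the sample size $n$. We prove this for sparse, stable networks satisfying restricted strong faithfulness, through a finite-sample bound valid for any design. Each observation may have its own multi-node target, and no observational data are needed. It suffices that every node is left unperturbed, and that the ends of every edge separated by the design are separated, in order $\lambda^{-2}\log(qn)$ observations, where $\lambda$ is the faithfulness constant of the observational law. Both $\log q$ and $\log n$ are necessary. For fixed $q$ we give a two-sided expansion of every Bayes factor, and a necessary and sufficient condition on the experiment sizes for consistency.

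*Some key words*: Bayes factor; Directed acyclic graph; High-dimensional inference; Intervention; Posterior ratio consistency; Unbalanced design.

## 1. INTRODUCTION

Interventions distinguish causal graphs that observational data cannot tell apart. In practice they are rarely balanced. A perturbation study may combine a large control group with many small experiments, perturb a different set of variables in every unit, and measure more variables than there are units. Guarantees for structure learning should cover such designs.

For fixed $q$, Hauser & Bühlmann (2015) prove consistency of the Bayesian information criterion when each target receives a positive fraction of the data. Castelletti & Peluso (2024) extend the prior of Geiger & Heckerman (2002) to interventional data. Their Propositions 2–4 concern interventions on one node, and give rates for posterior ratios along sequences of observationally equivalent graphs, according to whether the observational fraction tends to one, to zero or to an interior point. They also report a result for growing $q$, in the balanced setting with $n/q\to\beta>1$. At the end of their Section 4 they conjecture analogous results for the two unbalanced settings, and for $n/q\to\beta<1$ or $n/q\to0$. Lungu et al. (2026) find exact posterior exponents for two nodes in the balanced setting.

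In high dimensions, Cao et al. (2019) prove selection consistency from observational data when the node ordering is known. Zhou & Chang (2023) treat an unknown ordering with a data-dependent prior, again for observational data. Wang et al. (2020) bound the estimation error of a penalized likelihood method for several related DAGs, including those produced by interventions. We know of no high-dimensional selection theorem for the interventional posterior under a general design.

Our contribution has three parts.

(i) We bound the number of structural errors in a DAG by its Kullback–Leibler divergence from the truth and its number of surplus edges. The constant depends neither on $q$ nor on the number of experiments.

(ii) We deduce our main result, Proposition 2. It is a finite-sample bound that holds simultaneously over all sparse DAGs, and it covers every regime in the conjecture above.

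(iii) For fixed $q$ we expand every Bayes factor under every conservative sequence of designs, and characterize the allocations that give consistency.

## 2. BACKGROUND: DESIGNS AND MARKOV EQUIVALENCE

### 2·1. Intervention designs

Let $V=\{1,\dots,q\}$, $q\ge2$. For a DAG $\mathcal D$ on $V$, write $\mathrm{pa}_{\mathcal D}(j)$ for the parents of $j$, $\mathrm{fa}_{\mathcal D}(j)=\mathrm{pa}_{\mathcal D}(j)\cup\{j\}$ for its family, and $|\mathcal D|$ for the number of edges. Let $\mathcal S_{q,d}$ contain the DAGs in which each node has at most $d\ge1$ neighbours. The true DAG is $\mathcal D_0\in\mathcal S_{q,d}$.

A *design* is a list of known targets $T_1,\dots,T_n\subseteq V$, one for each row of the data matrix $X$. The family of distinct targets is $\mathcal I$. Node $j$ is *free* in row $i$ if $j\notin T_i$. A row *separates* two nodes if exactly one of them is free. Put
$$
\mathcal A(j)=\{i:j\notin T_i\},\qquad n_j=|\mathcal A(j)|,\qquad n_{uv}=|\mathcal A(u)\,\triangle\,\mathcal A(v)|.
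$$
We assume that the design is conservative, meaning that $n_j\ge1$ for all $j$. Its *effective size* is
$$
n_*=\min\Big(\{n_j:j\in V\}\cup\{n_{uv}: u,v\text{ adjacent in }\mathcal D_0,\ n_{uv}>0\}\Big).
$$

### 2·2. Interventional Markov equivalence

Let $\mathcal D^I$ be $\mathcal D$ without the edges pointing into $I$. Two DAGs are $\mathcal I$-Markov equivalent if their graphs $\mathcal D^I$ are Markov equivalent for every $I\in\mathcal I$. By Hauser & Bühlmann (2012, Theorem 10), for conservative $\mathcal I$ this holds if and only if the two DAGs have the same skeleton and v-structures, and their graphs $\mathcal D^I$ have the same skeleton for every $I\in\mathcal I$.

Equivalently, they have the same *features*. The features of a DAG are its adjacent pairs, its v-structures, and its arrows $u\to v$ with $\mathcal A(u)\ne\mathcal A(v)$. There are at most $q^3$ possible features.

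Let $R(\mathcal D)$ count the features belonging to exactly one of $\mathcal D$ and $\mathcal D_0$. Thus $R(\mathcal D)=0$ exactly on the true class $[\mathcal D_0]_{\mathcal I}$, and at most $q^{3r}$ classes have $R=r$. Let $N_+(\mathcal D)$ and $N_-(\mathcal D)$ count the adjacencies that $\mathcal D$ adds to and removes from $\mathcal D_0$.

## 3. MODEL AND BAYES FACTORS

### 3·1. Data-generating model

Let $B$ be a matrix with $B_{lj}\neq0$ only if $l\to j$ in $\mathcal D_0$. Row $x_i$ is generated by
$$
x_{ij}=\sum_l B_{lj}x_{il}+\sigma_j\varepsilon_{ij}\quad(j\notin T_i),\qquad x_{ij}=\delta_{ij}^{1/2}\varepsilon_{ij}\quad(j\in T_i),
$$
where the $\varepsilon_{ij}$ are independent with mean zero and variance one. They need not be Gaussian or identically distributed.

Set $\Gamma=(\mathrm{Id}-B)\,\mathrm{diag}(\sigma)^{-1}$, so that the observational covariance is $\Sigma=(\Gamma\Gamma^\top)^{-1}$. Let $P_i$ be the diagonal projection onto the nodes free in row $i$. Let $\Delta_i$ be diagonal, with entries $\delta_{ij}^{-1/2}$ on $T_i$ and zero elsewhere. Then
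$$
\Gamma_i=\Gamma P_i+\Delta_i,\qquad x_i=\Gamma_i^{-\top}\varepsilon_i,\qquad \Sigma_i=\mathrm{cov}(x_i)=(\Gamma_i\Gamma_i^\top)^{-1}.
$$
Write $\|\cdot\|$ for the spectral norm, $|B|$ for the entrywise modulus, and $\rho_{uv\mid S}$ for partial correlations computed from $\Sigma$.

*Assumption 1.* (Stability) For some $\kappa\ge2$, all $\sigma_j^2$ and $\delta_{ij}$ lie in $[1/\kappa,\kappa]$, $E\exp(\varepsilon_{ij}^2/\kappa^2)\le2$, and $\|(\mathrm{Id}-|B|)^{-1}\|\le\kappa$.

The last condition is a directed form of walk-summability (Malioutov et al., 2006). Any fixed $B$ satisfies it for some $\kappa$.

*Assumption 2.* (Restricted strong faithfulness) For some $\lambda\in(0,1]$, we have $|\rho_{uv\mid S}|\ge\lambda$ whenever $S\subseteq V\setminus\{u,v\}$, $|S|\le d$, and one of the following holds in $\mathcal D_0$:

(a) $u$ and $v$ are adjacent;

(b) $u-w-v$ is an unshielded triple that is either a collider with $w\in S$ or a non-collider with $w\notin S$.

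This is a version of the condition studied by Uhler et al. (2013). It concerns only the observational covariance, even when no observational row is collected.

### 3·2. Priors and marginal likelihood

We use the Gaussian marginal likelihood of Castelletti & Peluso (2024, Equations 6 and 15) without modification. It derives from a Wishart prior $\mathcal W_q(a,U)$. We take $a-q+1$ and the eigenvalues of $U$ in $[1/\kappa,\kappa]$, which includes their choice $a=q$, $U=\mathrm{Id}$.

Let $X_S^A$ be the submatrix with rows $A$ and columns $S$. With $N=|A|$, $b=|S|$ and $\alpha=a-q$,
$$
m(X^A_S)=\pi^{-Nb/2}\frac{\det(U_{SS})^{(\alpha+b)/2}}{\det\{U_{SS}+(X_S^A)^\top X_S^A\}^{(\alpha+b+N)/2}}\prod_{l=1}^b\frac{\mathrm{Gam}\{(\alpha+l+N)/2\}}{\mathrm{Gam}\{(\alpha+l)/2\}},\tag{1}
$$
where $\mathrm{Gam}$ is the gamma function. Up to a factor common to all DAGs,
$$
m(X\mid\mathcal D)=\prod_j m\big(X^{\mathcal A(j)}_{\mathrm{fa}_{\mathcal D}(j)}\big)\Big/m\big(X^{\mathcal A(j)}_{\mathrm{pa}_{\mathcal D}(j)}\big).
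$$
The Bayes factor $\mathrm{BF}(\mathcal D,\mathcal D_0)=m(X\mid\mathcal D)/m(X\mid\mathcal D_0)$ is constant on $\mathcal I$-Markov equivalence classes, by their Proposition 1.

We consider two priors on $\mathcal S_{q,d}$:
$$
p_{\rm e}(\mathcal D)\propto e^{-\gamma|\mathcal D|},\qquad p_{\rm c}(\mathcal D)\propto e^{-\gamma|\mathcal D|}\big/\#[\mathcal D]_{\mathcal I}.
$$
The first is the Bernoulli edge prior of Castelletti & Peluso, restricted in degree. The second places the same weights on classes, as Zhou & Chang (2023) do for observational data.

### 3·3. Best-fitting parameters

A *parameter for* $\mathcal D$ is a matrix $\tilde\Gamma$ with positive diagonal whose $j$th column is supported on $\mathrm{fa}_{\mathcal D}(j)$. Put $\tilde\Gamma_i=\tilde\Gamma P_i+\Delta_i$ and
$$
k_i=\mathrm{KL}\big[\mathcal N(0,\Sigma_i)\,\big\|\,\mathcal N\{0,(\tilde\Gamma_i\tilde\Gamma_i^\top)^{-1}\}\big].
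$$
Let $\bar\Sigma_A=|A|^{-1}\sum_{i\in A}\Sigma_i$. Then
$$
\sum_ik_i=\frac12\sum_jn_j\Big\{(\tilde\Gamma^\top\bar\Sigma_{\mathcal A(j)}\tilde\Gamma)_{jj}-1-2\log(\sigma_j\tilde\Gamma_{jj})\Big\}.
$$
This sum is minimized by regressing each $j$ on $\mathrm{pa}_{\mathcal D}(j)$ under $\bar\Sigma_{\mathcal A(j)}$. If $\tau_j^2$ is the residual variance of that regression, the minimum is
$$
K(\mathcal D)=\frac12\sum_jn_j\log(\tau_j^2/\sigma_j^2)\ \ge0.\tag{2}
$$

## 4. THEORETICAL PROPERTIES

In an unbalanced design, random fluctuations from a large experiment can be much larger than all the evidence in a small one. The sum (2) also has terms of both signs, so nodes cannot be treated one at a time. We handle both difficulties by comparing the evidence and the fluctuations with $R(\mathcal D)$.

Below, $L$ denotes a constant of the form $Cd^c$, where $C$ depends only on $\kappa$ and $c$ is numerical. Its value may differ between statements.

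**PROPOSITION 1.** *(Information inequality) Under Assumptions 1 and 2, for every conservative design and every $\mathcal D\in\mathcal S_{q,d}$,*
$$
N_-(\mathcal D)\le L\,\frac{K(\mathcal D)}{n_*\lambda^2},\qquad R(\mathcal D)\le L\Big\{N_+(\mathcal D)+\frac{K(\mathcal D)}{n_*\lambda^2}\Big\}.
$$

*Proof.* See Sections S1–S3 of the Supplementary material below. □

Each structural error is therefore paid for either by a surplus edge or by a divergence of order $n_*\lambda^2$. This leads to the main result.

**PROPOSITION 2.** *(Consistency under an arbitrary design) There is a constant $L$ with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$
\gamma\ge L\log(qn),\qquad n_*\lambda^2\ge L\gamma.\tag{3}
$$
*Then, with probability at least $1-1/(qn)$,*
$$
\sum_{[\mathcal D]_{\mathcal I}\neq[\mathcal D_0]_{\mathcal I}}e^{-\gamma(|\mathcal D|-|\mathcal D_0|)}\,\mathrm{BF}(\mathcal D,\mathcal D_0)\le\frac1{qn},\tag{4}
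$$
*where the sum has one term for each class in $\mathcal S_{q,d}$ other than the true one. On this event:*

*(i) under $p_{\rm e}$, we have $p(\mathcal D\mid X)/p(\mathcal D_0\mid X)\le1/(qn)$ for all $\mathcal D\notin[\mathcal D_0]_{\mathcal I}$ simultaneously;*

*(ii) under $p_{\rm c}$, the class $[\mathcal D_0]_{\mathcal I}$ has posterior probability at least $1-1/(qn)$.*

*Proof.* See Sections S4 and S5. □

Consider the design $\mathcal I=\{\emptyset,\{u\}\}$ of Castelletti & Peluso (2024), for which $n_*\ge\min(n_u,n-n_u)$. For fixed $d$, $\kappa$ and $\lambda$, it suffices that both counts exceed a multiple of $\log(qn)$. The fraction $n_u/n$ may tend to zero, tend to one, or have no limit, and $q$ may grow exponentially in the smaller count. Part (i) thus proves their conjecture under our assumptions. Part (ii) strengthens the conclusion to concentration of the posterior.

No target has to be repeated. Suppose that each node is perturbed in each row independently with probability $1/2$. By Hoeffding's inequality, all $n_j$ and $n_{uv}$ are at least $n/4$ with probability at least $1-q^2e^{-n/8}$. The true class is then $\{\mathcal D_0\}$. For fixed $d$, $\kappa$ and $\lambda$, the DAG itself is recovered from $O(\log q)$ rows in total.

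For fixed $q$ we can describe each Bayes factor from both sides. No faithfulness condition is needed for this, and we take $d=q-1$.

**PROPOSITION 3.** *(Expansion of the Bayes factor) Fix $q$, $B$ and $\sigma$, and suppose that Assumption 1 holds with a fixed $\kappa$. For every sequence of conservative designs and every DAG $\mathcal D$,*
$$
\log\mathrm{BF}(\mathcal D,\mathcal D_0)=-K(\mathcal D)-\frac12\sum_j\big\{|\mathrm{pa}_{\mathcal D}(j)|-|\mathrm{pa}_{\mathcal D_0}(j)|\big\}\log n_j+O_P\big\{1+K(\mathcal D)^{1/2}\big\}.\tag{5}
$$

*Proof.* See Section S5. □

Formula (5) covers the three dominance regimes at once, together with multi-node targets and competitors outside the observational equivalence class. Its remainder is governed by $K(\mathcal D)$, however large $n$ may be. This precision gives an exact criterion for consistency.

**PROPOSITION 4.** *(Consistent allocations) In the setting of Proposition 3, fix a conservative family $\mathcal I$. Suppose that rows with target $I$ have a fixed covariance $\Sigma^I$, and that $\mathcal N(0,\Sigma^I)$ is faithful to $\mathcal D_0^I$. As $n\to\infty$, let the number of rows with target $I$ diverge for $I\in\mathcal I_\infty$ and remain bounded for the other targets.*

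*If $\mathcal D^I$ and $\mathcal D_0^I$ are Markov equivalent for all $I\in\mathcal I_\infty$, then $\log\mathrm{BF}(\mathcal D,\mathcal D_0)=O_P(1)$. Otherwise $\mathrm{BF}(\mathcal D,\mathcal D_0)\to0$ in probability.*

*Hence, under any fixed positive prior, $p([\mathcal D_0]_{\mathcal I}\mid X)\to1$ in probability if and only if every DAG of the first kind belongs to $[\mathcal D_0]_{\mathcal I}$.*

*Proof.* See Section S6. □

The faithfulness condition here is Assumption (A2) of Hauser & Bühlmann (2015). Their requirement of positive limiting fractions is not needed for this posterior: it is enough that all experiment sizes diverge, at any relative speeds.

The criterion also clarifies the case $\mathcal I=\{\emptyset,\{u\}\}$ with boundedly many observational rows. Observationally equivalent competitors outside $[\mathcal D_0]_{\mathcal I}$ are still rejected, as Castelletti & Peluso note. The full posterior is nevertheless inconsistent if $u$ has a parent, because deleting that edge leaves $\mathcal D_0^{\{u\}}$ unchanged.

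## 5. SHARPNESS OF THE CONDITIONS

### 5·1. Dependence on the number of nodes

A standard Fano argument shows that no method can dispense with $\lambda^{-2}\log q$. Take $q/2$ independent Gaussian pairs, each with unit variances and correlation $\lambda\le1/2$. In $s\le n/2$ rows, set the first node of every pair to an independent standard normal value. Leave the other rows observational, so that $n_*=s$.

Consider the $q/2$ DAGs in which exactly one pair points from its second node to its first. They satisfy Assumptions 1 and 2 with $\kappa=2$ and $d=1$, and lie in different classes. The divergence between any two of their data distributions is $s\lambda^2/(1-\lambda^2)$. By Fano's inequality, every estimator of the class has worst-case error probability at least
$$
1-\frac{4n_*\lambda^2/3+\log2}{\log(q/2)},
$$
whatever the number of observational rows.

### 5·2. Dependence on the total sample size

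For this posterior, $\log n$ cannot be removed either. Let $\mathcal D_0$ be the complete DAG of the Gaussian model
$$
X_1=\sqrt3\,\varepsilon_1,\quad X_2=X_1+\varepsilon_2,\quad X_3=\tfrac13X_1+X_2+\sqrt{\tfrac23}\,\varepsilon_3,\quad X_4=\tfrac12(X_2+X_3-X_1)+\sqrt{\tfrac12}\,\varepsilon_4 .
$$
Its covariance is
$$
\Sigma=\begin{pmatrix}3&3&4&2\\3&4&5&3\\4&5&7&4\\2&3&4&3\end{pmatrix}.
$$
For $w=1,2,3,4$, the three values of $\Sigma_{uv}\Sigma_{ww}-\Sigma_{uw}\Sigma_{wv}$ are $(3,3,4)$, $(1,-1,1)$, $(1,-2,1)$ and $(3,4,3)$. The off-diagonal entries of $\Sigma^{-1}$ are all $\pm1$. Hence no partial correlation vanishes, and Assumptions 1 and 2 hold.

Take $s$ observational rows and $n-s$ rows with target $\{2\}$. Expanding the squares gives
$$
\varepsilon_1^2+\varepsilon_3^2+\varepsilon_4^2=(X_3-X_2)^2+(X_4-X_2)^2+(X_1-X_3+X_4)^2.
$$
So the DAG $\mathcal D$ with edges $2\to3$, $2\to4$, $3\to1$ and $4\to1$ fits the interventional rows exactly. Giving $X_2$ variance 4 in $\mathcal D$ yields divergence $\log2$ in each observational row. Thus $K(\mathcal D)\le s\log2$, and (5) gives
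$$
\log\mathrm{BF}(\mathcal D,\mathcal D_0)\ge\tfrac12\log(ns)-s\log2-O_P(s^{1/2}).
$$
This diverges when $n_*=s=\lfloor\frac12\log n\rfloor$. Since $\mathcal D$ has fewer edges than $\mathcal D_0$, the posterior probability of the true class tends to zero for every choice of $\gamma\ge0$, although both sample sizes diverge.

Under observational faithfulness alone, the relative size of the experiments therefore matters. Proposition 4 does not apply here because the interventional law is unfaithful.

## 6. DISCUSSION

Proposition 2 shows that the design enters the consistency guarantee only through counts attached to nodes and edges. The number of experiments and their individual sizes play no further role.

Several restrictions remain. Strong faithfulness is a demanding assumption (Uhler et al., 2013), and we have not optimized the power of $d$. Under the edge prior we prove uniform posterior ratio consistency, whereas our proof of posterior concentration uses the prior on classes. The results concern centred hard interventions with known targets chosen independently of the errors. They do not address the mixing time of posterior samplers.

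## SUPPLEMENTARY MATERIAL

### S1. Conventions and bounds for a single row

The letter $C$ denotes constants depending only on $\kappa$, and $x\lesssim y$ means $x\le Cd^cy$ with $c$ numerical. Write $\|\cdot\|_F$ for the Frobenius norm, $\|Y\|_{\rm a}=\||Y|\|$, and $e_j$ for the coordinate vectors.

By Assumption 1 and the Neumann series, $\Gamma$, $\Gamma_i$ and their inverses have $\|\cdot\|_{\rm a}\le C$. The eigenvalues of $\Sigma$, $\Sigma_i$ and $\bar\Sigma_A$ therefore lie in $[1/C,C]$. The best-fitting parameter $\tilde\Gamma$ for $\mathcal D\in\mathcal S_{q,d}$ has entries bounded by $C$ and diagonal entries at least $1/C$. It has at most $d+1$ nonzero entries in each row and column, so $\|\tilde\Gamma\|_{\rm a}\lesssim1$.

In Sections S1–S3 we label the nodes in a topological order of $\mathcal D$, so that $\tilde\Gamma$ is upper triangular. Let $\mathrm{low}(Y)$ be the strictly lower triangular part of $Y$, and put $\ell(Y)=\|\mathrm{low}(Y)\|_F$. A product of upper triangular matrices is upper triangular, so
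$$
\ell(YY')\le\ell(Y)\|Y'\|_{\rm a}+\|Y\|_{\rm a}\,\ell(Y').\tag{S1}
$$
Define
$$
M=\Gamma^{-1}\tilde\Gamma,\qquad Z_i=MP_iM^\top-P_i,\qquad W_i=(\mathrm{Id}-P_i)MP_i,\qquad H_i=\tilde\Gamma_i^\top\Sigma_i.
$$
We claim that
$$
\|Z_i\|_F^2+\|W_i\|_F^2+\ell(H_i)^2\lesssim k_i.\tag{S2}
$$

Write $\Sigma_i=O^\top O$ with $O$ upper triangular with positive diagonal, and put $\Psi=O\tilde\Gamma_i$. Then $\Psi$ is also upper triangular with positive diagonal. Since $x^2-1-2\log x\ge(x-1)^2$,
$$
2k_i=\|\Psi\|_F^2-q-2\sum_j\log\Psi_{jj}\ge\|\Psi-\mathrm{Id}\|_F^2.
$$
The bound on $\ell(H_i)$ follows from $H_i=O+(\Psi-\mathrm{Id})^\top O$. The bound on $Z_i$ follows from
$$
\Gamma Z_i\Gamma^\top=\tilde\Gamma_i\tilde\Gamma_i^\top-\Sigma_i^{-1}=O^{-1}(\Psi\Psi^\top-\mathrm{Id})O^{-\top}.\tag{S3}
$$
Finally put $A_i=P_iMP_i$. As its nonzero block is square,
$$
\|A_i^\top A_i-P_i\|_F=\|A_iA_i^\top-P_i\|_F=\|P_iZ_iP_i\|_F.
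$$
Also $W_iA_i^\top=(\mathrm{Id}-P_i)Z_iP_i$. The identity $W_i=W_i(P_i-A_i^\top A_i)+(W_iA_i^\top)A_i$ now gives $\|W_i\|_F\lesssim\|Z_i\|_F$, proving (S2).

### S2. From an arbitrary design to the observational law

Put $\eta^2=n_*^{-1}\sum_ik_i$ and $H=\tilde\Gamma^\top\Sigma$. The entry $H_{jl}$ is the observational covariance between the $j$th standardized residual of $\mathcal D$ and $X_l$. The next lemma says that a DAG which fits the design nearly satisfies its Markov property under the observational law.

**LEMMA 1.** *Under Assumption 1, $\|MM^\top-\mathrm{Id}\|_F\lesssim\eta$ and $\ell(H)\lesssim\eta$.*

*Proof.* Write $Y\approx Y'$ if $\|Y-Y'\|_F\lesssim\eta$.

*Step 1: assigning a row to each node.* We use the random-ordering device of min-wise hashing (Broder et al., 2000). Order the data rows uniformly at random, and let $i(j)$ be the first row in which $j$ is free. Then $i(j)$ is uniform on $\mathcal A(j)$.

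Given matrices $Y_1,\dots,Y_n$, let $[Y]$ be the matrix whose $j$th row is the $j$th row of $Y_{i(j)}$. Then
$$
E\|[Y]\|_F^2\le n_*^{-1}\sum_i\|Y_i\|_F^2.
$$
By (S2) we can fix an ordering for which $[Z]\approx0$, $[W^\top]\approx0$ and $\ell([H])\lesssim\eta$. Here $[H]$ is formed from the $H_i$.

*Step 2: $M$ is nearly block diagonal and orthogonal.* Partition $V$ into blocks according to the value of $i(j)$. Let $M_0$ be the block-diagonal part of $M$, so that $\|M_0\|\le\|M\|\lesssim1$. We have
$$
[Z]=M_1M^\top-\mathrm{Id},\qquad (M_1)_{jl}=M_{jl}\,\mathbb 1\{l\text{ is free in row }i(j)\}.
$$
If $M_1$ and $M_0$ differ at $(j,l)$, then row $i(l)$ strictly precedes row $i(j)$. So $j$ is not free in row $i(l)$, and $M_{jl}=(W_{i(l)})_{jl}$. It follows that $\|M_1-M_0\|_F\le\|[W^\top]\|_F$, and hence $M_0M^\top\approx\mathrm{Id}$.

Taking the diagonal and off-diagonal blocks separately gives
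$$
M_0M_0^\top\approx\mathrm{Id},\qquad M_0(M-M_0)^\top\approx0.
$$
Since $M_0$ is square, also $M_0^\top M_0\approx\mathrm{Id}$. Therefore $(M-M_0)^\top\approx M_0^\top M_0(M-M_0)^\top\approx0$. This proves that $M\approx M_0$ and $MM^\top\approx\mathrm{Id}$.

*Step 3: a nearly triangular matrix.* Let $F$ be the matrix whose $j$th row is that of $\Gamma_{i(j)}^{-1}$, namely $\sigma_je_j^\top(\mathrm{Id}-BP_{i(j)})^{-1}$. Entrywise, $|F|\le\kappa^{1/2}(\mathrm{Id}-|B|)^{-1}$, so $\|F\|_{\rm a}\le C$.

The $j$th row of $[H]$ is $e_j^\top M^\top\Gamma^\top\Sigma_{i(j)}$. Replacing $M$ by $M_0$ changes it by at most $C\|(M-M_0)e_j\|$ in norm. The vector $M_0e_j$ is supported on the block of $j$, all of whose nodes are free in row $i(j)$. Moreover $P_i\Gamma^\top\Sigma_i=P_i\Gamma_i^{-1}$. The modified row is therefore $e_j^\top M_0^\top F$.

Thus $[H]\approx M_0^\top F\approx M^\top F$. In addition, $\Gamma F\approx\Gamma MM^\top F=\tilde\Gamma M^\top F$. Using (S1), we obtain
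$$
\ell(M^\top F)\lesssim\eta,\qquad\ell(\Gamma F)\lesssim\eta.\tag{S4}
$$

*Step 4: inverting $\Gamma F$.* Put $Y=\mathrm{Id}-\Gamma F$. From $\mathrm{Id}-B=(\mathrm{Id}-BP_i)-B(\mathrm{Id}-P_i)$ we get
$$
Y=(\mathrm{Id}-B)\,Q\,(\mathrm{Id}-B)^{-1},\qquad e_j^\top Q=e_j^\top(\mathrm{Id}-BP_{i(j)})^{-1}B(\mathrm{Id}-P_{i(j)}).
$$
The entry $Q_{jl}$ sums the weights of those directed paths of $\mathcal D_0$ from $j$ to $l$ on which $l$ is the first node not free in row $i(j)$. A directed path splits into $k$ successive pieces of this kind in at most one way, and then has length at least $k$. Hence $|Q^k|\le\sum_{h\ge k}|B|^h$ entrywise.

Let $\theta=1+1/(2\kappa)$. Since $\|(\mathrm{Id}-|B|)^{-1}|B|\|\le\kappa$, a Neumann expansion gives
$$
\Big\|\sum_{h\ge0}\theta^h|B|^h\Big\|=\|(\mathrm{Id}-\theta|B|)^{-1}\|\le2\kappa.
$$
Therefore $\|Y^k\|_{\rm a}\le C\theta^{-k}$.

Choose $k_0$, depending only on $\kappa$, such that $\|Y^{k_0}\|_{\rm a}\le1/2$. By (S1), $\ell(Y^k)\le C\ell(Y)$ for $k\le k_0$, and
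$$
\ell(Y^{k+k_0})\le\tfrac12\ell(Y^k)+C\theta^{-k}\ell(Y).
$$
Because $Y$ is nilpotent, we may sum over $k$ to obtain $\sum_k\ell(Y^k)\le C\ell(Y)\lesssim\eta$. So $(\Gamma F)^{-1}=\sum_{k\ge0}Y^k$ satisfies $\ell\{(\Gamma F)^{-1}\}\lesssim\eta$ and $\|(\Gamma F)^{-1}\|_{\rm a}\le C$.

Finally, $H=M^\top\Gamma^{-1}=(M^\top F)(\Gamma F)^{-1}$. Apply (S1) and (S4). □

The second lemma detects a reversed edge. Define the nonnegative array
$$
\Xi_i(w,w')=\big(|\tilde\Gamma|\,|\mathrm{low}(H)|\big)_{ww'}^2+\big(\Gamma Z_i\Gamma^{-1}\big)_{ww'}^2 .
$$

**LEMMA 2.** *Suppose that Assumption 1 holds, that $u\to v$ in $\mathcal D_0$ and that $v\to u$ in $\mathcal D$. Let $J$ be the set of nodes on directed paths from $u$ to $v$ in $\mathcal D_0$, including the ends. Let $S_0$ be the set of nodes outside $J$ that are $\mathcal D_0$-parents of a node of $J$, and put $S=S_0\cup\{w\in J:w<v\}$. If row $i$ separates $u$ and $v$, then*
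$$
\rho_{uv\mid S}^2\lesssim\sum_{w,w'\in J}\Xi_i(w,w').
$$

*Proof.* We have $\Gamma P_i\Gamma^{-1}=\tilde\Gamma P_iH-\Gamma Z_i\Gamma^{-1}$. Let $G$ be the $J\times J$ block of this matrix. Since $\tilde\Gamma$ is upper triangular,
$$
\ell(G)^2\le2\sum_{w,w'\in J}\Xi_i(w,w').
$$
It therefore suffices to prove that $|\rho_{uv\mid S}|\le C\ell(G)$.

The set $J$ contains every directed path of $\mathcal D_0$ between two of its nodes, so $G=\Gamma_{JJ}(P_i)_{JJ}\Gamma_{JJ}^{-1}$. No node of $S_0$ is a descendant of a node of $J$. The partial covariance of $X_J$ given $X_{S_0}$ is thus $\Theta^{-1}$, where $\Theta=\Gamma_{JJ}\Gamma_{JJ}^\top$. The eigenvalues of $\Theta$ lie in $[1/C,C]$, and $G\Theta$ is symmetric.

Let $J'=\{w\in J:w\ge v\}$, which contains $u$ and $v$. Let $x=(\Theta_{J'J'})^{-1}e_u$ and $y=(\Theta_{J'J'})^{-1}e_v$, extended by zeros to $J$. Then $\omega=x_v=y_u$ is the partial covariance of $X_u$ and $X_v$ given $X_S$. Moreover,
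$$
\Theta x=e_u+x',\qquad\Theta y=e_v+y',
$$
where $x'$ and $y'$ are supported on $J\setminus J'$. All four vectors $x,y,x',y'$ have norm at most $C$.

Write $p_w=(P_i)_{ww}$. Then $G_{vv}=p_v$. Also $Ge_u=p_ue_u$, because $u$ has no proper ancestor in $J$. Every node of $J'$ has a larger label than every node of $J\setminus J'$. The equality $y^\top G\Theta x=x^\top G\Theta y$ therefore reads
$$
p_u\omega+y^\top\mathrm{low}(G)\,x'=p_v\omega+x^\top\mathrm{low}(G)(e_v+y').
$$
Since $|p_u-p_v|=1$, we obtain $|\omega|\le C\ell(G)$. Partial variances are at least $1/C$, so the claim follows. □

Optimality of $\tilde\Gamma$ entered these lemmas only through the bound on its entries. In particular, they hold with $\eta=0$ for any parameter that has $k_i=0$ in every row of a conservative design.

### S3. Proof of Proposition 1

Here $\eta^2=K(\mathcal D)/n_*$. Let $N_{\rm t}$ count the triples that are unshielded in both graphs and are colliders in exactly one. Let $N_{\rm r}$ count the edges $u\to v$ of $\mathcal D_0$ that are reversed in $\mathcal D$ and have $n_{uv}>0$. A pair of nodes lies in at most $2d$ v-structures of each graph, so
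$$
R\lesssim N_++N_-+N_{\rm t}+N_{\rm r}.\tag{S5}
$$

*Missing edges and triples.* Let $l<j$ with $l\notin S=\mathrm{pa}_{\mathcal D}(j)$. Let $z$ be the coefficient vector of the residual of $X_l$ on $X_S$ under $\Sigma$. It is supported on nodes preceding $j$, and $\|z\|\le C$. The number $e_j^\top Hz$ equals $\tilde\Gamma_{jj}$ times the partial covariance of $X_j$ and $X_l$ given $X_S$. Hence
$$
|\rho_{jl\mid S}|\le C\|e_j^\top\mathrm{low}(H)\|.
$$
By Assumption 2, the left side is at least $\lambda$ if $\{l,j\}$ is a missing adjacency. The same holds if $l$ and $j$ are the ends of a triple counted by $N_{\rm t}$, because its middle node lies in $S$ exactly when the triple is a non-collider in $\mathcal D$. Each $j$ accounts for at most $d+d^2$ such errors. Lemma 1 gives
$$
N_-+N_{\rm t}\lesssim\eta^2/\lambda^2.\tag{S6}
$$

*Reversed edges.* Let $\mathrm{ne}[u]$ consist of $u$ and its neighbours in $\mathcal D_0$. Call an edge $u\to v$ counted by $N_{\rm r}$ *clean* if no node of $\mathrm{ne}[u]$ belongs to a pair or triple counted by $N_+$, $N_-$ or $N_{\rm t}$. The number of edges that are not clean is $\lesssim N_++N_-+N_{\rm t}$.

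For a clean edge, we claim that the sets in Lemma 2 satisfy $J\cup S_0\subseteq\mathrm{ne}[u]$. Every node of $J\cup S_0$ other than $v$ is a parent of a node of $J$. So it suffices to show that all $\mathcal D_0$-parents of nodes in $J\setminus\{u\}$ lie in $\mathrm{ne}[u]$.

Suppose not. In a topological order of $\mathcal D_0$, let $w_0$ be the last node of $J\setminus\{u\}$ that has a parent $z\notin\mathrm{ne}[u]$. Take a shortest directed path $w_0\to\dots\to w_k=v$ in $\mathcal D_0$. By the choice of $w_0$, every $w_h$ lies in $\mathrm{ne}[u]$, and hence is a child of $u$.

The triple $u\to w_0\leftarrow z$ is a v-structure of $\mathcal D_0$. By cleanness it is also a v-structure of $\mathcal D$. If $k\ge1$, then $z$ and $w_1$ are not adjacent in $\mathcal D_0$, by acyclicity and the choice of $w_0$. Nor are $w_{h-1}$ and $w_{h+1}$ adjacent, since the path is shortest. All consecutive triples of $z,w_0,\dots,w_k$ are thus unshielded non-colliders in $\mathcal D_0$, and by cleanness also in $\mathcal D$.

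It follows that $\mathcal D$ contains $u\to w_0\to\dots\to v$. Together with $v\to u$ this is a cycle, which proves the claim.

For a clean edge we therefore have $|S|\le d$, and so $|\rho_{uv\mid S}|\ge\lambda$. Averaging Lemma 2 over the $n_{uv}\ge n_*$ separating rows gives
$$
\lambda^2\lesssim\sum_{w,w'\in J}\Big\{\big(|\tilde\Gamma|\,|\mathrm{low}(H)|\big)^2_{ww'}+\frac1{n_*}\sum_{i=1}^n(\Gamma Z_i\Gamma^{-1})^2_{ww'}\Big\}.
$$
A node belongs to $J$ for at most $d(d+1)$ clean edges. Summing over these edges and using Lemma 1 and (S2) shows that their number is $\lesssim\eta^2/\lambda^2$. Combining this with (S5) and (S6) proves the proposition. □

### S4. Cancellation in the Bayes factor

We use the standard imsets of Studený (2005) and the characteristic imsets of Hemmecke et al. (2012), indexed here also by a set of rows. Hollering et al. (2024) study related interventional imsets. Define
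$$
\psi_{\mathcal D}(A,S)=\#\{j:\mathcal A(j)=A,\ \mathrm{fa}_{\mathcal D}(j)=S\}-\#\{j:\mathcal A(j)=A,\ \mathrm{pa}_{\mathcal D}(j)=S\},
$$
and put $\psi=\psi_{\mathcal D}-\psi_{\mathcal D_0}$. Then
$$
\log\mathrm{BF}(\mathcal D,\mathcal D_0)=\sum_{A,\,S\ne\emptyset}\psi(A,S)\log m(X_S^A),\qquad K(\mathcal D)=\frac12\sum_{A,\,S\neq\emptyset}\psi(A,S)\,|A|\log\det(\bar\Sigma_A)_{SS}.\tag{S7}
$$
Two DAGs can differ in nearly all their parent sets while $R$ is small. The next lemma shows that most terms then cancel.

**LEMMA 3.** *For $\mathcal D\in\mathcal S_{q,d}$, we have $\sum_{A,\,S\ne\emptyset}|\psi(A,S)|\lesssim R(\mathcal D)$.*

*Proof.* For $S\ne\emptyset$, put $c_{\mathcal D}(A,S)=\sum_{S'\supseteq S}\psi_{\mathcal D}(A,S')$. This equals one if some $j\in S$ has $\mathcal A(j)=A$ and $S\subseteq\mathrm{fa}_{\mathcal D}(j)$, and equals zero otherwise.

Let $V_*$ contain the at most $3R$ nodes that occur in features belonging to only one of the graphs. We first show that $c_{\mathcal D}(A,S)=c_{\mathcal D_0}(A,S)$ whenever $S\cap V_*=\emptyset$.

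Suppose that $j$ witnesses $c_{\mathcal D}(A,S)=1$, and let $j'$ be a sink of $\mathcal D_0$ restricted to $S$. If $j'=j$, equality of the skeletons on $S$ gives $c_{\mathcal D_0}(A,S)=1$. Otherwise the edge between $j$ and $j'$ has opposite directions in the two graphs, so $\mathcal A(j')=\mathcal A(j)$. Any other $l\in S$ is adjacent to $j'$, since otherwise $l\to j\leftarrow j'$ would be a v-structure of $\mathcal D$ alone. Hence $j'$ witnesses $c_{\mathcal D_0}(A,S)=1$. The converse follows by symmetry.

By Möbius inversion, $\psi(A,S)\neq0$ implies that some superset of $S$ meets $V_*$ and lies within a family of one of the graphs. Any node whose family or parent set equals such a nonempty $S$ is within distance three of $V_*$ in the union of the two skeletons. There are $\lesssim R$ such nodes, and each contributes at most four to the sum. □

We next expand (1). Fix $A$ and $S$, and put
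$$
\Phi=(\bar\Sigma_A)_{SS},\qquad \hat\Phi=N^{-1}\{U_{SS}+(X_S^A)^\top X_S^A\}.
$$
Let $\mu_1,\dots,\mu_b$ be the eigenvalues of $\Phi^{-1}\hat\Phi$, and let $\phi(\cdot\mid\Phi)$ be the $\mathcal N(0,\Phi)$ density. For $N\ge1$ and $h>0$, Stirling's formula gives
$$
\log\mathrm{Gam}(N/2+h)=(N/2+h-1/2)\log(N/2)-N/2+O(1+h^2).
$$
Substitution in (1) yields
$$
\log m(X_S^A)=\sum_{i\in A}\log\phi(x_{iS}\mid\Phi)-\frac{b(b+1)}4\log N+\zeta(A,S),
$$
where
$$
\zeta(A,S)=\frac N2\sum_{l=1}^b(\mu_l-1-\log\mu_l)-\frac{\alpha+b}2\log\det\hat\Phi+\zeta_0.\tag{S8}
$$
The term $\zeta_0$ is deterministic, and $|\zeta_0|\lesssim1$ when $b\le d+1$.

The quotient of the Gaussian densities for a family and its parent set is the best-fitting conditional density of Section 3·3. For $\mathcal D_0$, this density has the true coefficients and variance. Consequently,
$$
\log\mathrm{BF}(\mathcal D,\mathcal D_0)=\Lambda-\frac12\sum_j\big\{|\mathrm{pa}_{\mathcal D}(j)|-|\mathrm{pa}_{\mathcal D_0}(j)|\big\}\log n_j+\sum_{A,\,S\ne\emptyset}\psi(A,S)\zeta(A,S),\tag{S9}
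$$
where
$$
\Lambda=\sum_i\log\frac{\phi\{x_i\mid(\tilde\Gamma_i\tilde\Gamma_i^\top)^{-1}\}}{\phi(x_i\mid\Sigma_i)}.
$$
By (S3),
$$
\Lambda+K(\mathcal D)=-\frac12\sum_i\big(\varepsilon_i^\top E_i\varepsilon_i-\mathrm{tr}\,E_i\big),\qquad E_i=\Gamma_i^{-1}\Gamma Z_i\Gamma^\top\Gamma_i^{-\top}.
$$
Here $\|E_i\|\lesssim1$, and $\sum_i\|E_i\|_F^2\lesssim K(\mathcal D)$ by (S2).

The Hanson–Wright inequality (Rudelson & Vershynin, 2013, Theorem 1.1) states that a quadratic form with matrix $Y$, in independent centred variables of sub-Gaussian norm at most $\kappa$, is within $C(\|Y\|_Fx^{1/2}+\|Y\|x)$ of its mean with probability at least $1-2e^{-x}$. Apply it to the block-diagonal matrix with blocks $E_i$. With probability at least $1-2e^{-x}$,
$$
|\Lambda+K(\mathcal D)|\lesssim\{K(\mathcal D)\,x\}^{1/2}+x.\tag{S10}
$$

### S5. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Put $t=\log(qn)$. Condition (3) gives $n_j\ge L^2t$ for all $j$.

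The products $x_{iu}x_{iv}$ are independent across rows and have sub-exponential norm at most $C$. By Bernstein's inequality, outside an event of probability at most $2q^3e^{-7t}\le1/(2qn)$,
$$
\Big|n_j^{-1}\sum_{i\in\mathcal A(j)}x_{iu}x_{iv}-(\bar\Sigma_{\mathcal A(j)})_{uv}\Big|\le C(t/n_j)^{1/2}\qquad\text{for all }j,u,v.
$$
Then $\sum_l(\mu_l-1)^2\lesssim t/n_j$ for every $A=\mathcal A(j)$ and $|S|\le d+1$. If $L$ is large enough, this sum is at most $1/4$, and (S8) gives $|\zeta(A,S)|\lesssim t$. By Lemma 3, the last term of (S9) is then $\lesssim Rt$ in modulus.

The middle term of (S9) is at most $Rt$ in modulus. Indeed, an edge contributes to it only if it is added, removed, or reversed with $\mathcal A(u)\ne\mathcal A(v)$.

Choose one DAG from each class other than the true one, and apply (S10) to it with $x=7Rt$. The total probability of failure is at most
$$
\sum_{r\ge1}2q^{3r}e^{-7rt}\le\frac{2}{(qn)^4-1}\le\frac1{2qn}.
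$$
Thus, with probability at least $1-1/(qn)$, every chosen DAG satisfies
$$
\log\mathrm{BF}(\mathcal D,\mathcal D_0)\le-K(\mathcal D)/2+L_1Rt,
$$
where $L_1\lesssim1$ does not depend on $L$.

Let $L_2$ be the constant in Proposition 1, and put $\xi=K(\mathcal D)/(n_*\lambda^2)$. If $L\ge2(L_2+1)$, then (3) and Proposition 1 give $-K(\mathcal D)/2+\gamma N_-\le-\gamma\xi$. Since $|\mathcal D|-|\mathcal D_0|=N_+-N_-$, the logarithm of the summand in (4) is at most
$$
-\gamma(N_++\xi)+L_1Rt\le-\gamma R/L_2+L_1Rt\le-5Rt,
$$
provided also that $L\ge L_2(L_1+5)$. The sum in (4) is therefore at most
$$
\sum_{r\ge1}q^{3r}(qn)^{-5r}\le\frac1{qn}.
$$
Statements (i) and (ii) follow because the Bayes factor and the number of edges are constant on classes. □

*Proof of Proposition 3.* For $A=\mathcal A(j)$, Chebyshev's inequality gives $\hat\Phi-\Phi=O_P(n_j^{-1/2})$. Also, the eigenvalues of $\hat\Phi$ are at least $1/(\kappa n_j)$. Hence (S8) is $O_P(1)$ along any subsequence on which $n_j$ is bounded or tends to infinity, and therefore along the whole sequence. The last sum in (S9) has a bounded number of terms. Now apply (S10). □

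### S6. Proof of Proposition 4

Write $P_I$ for the diagonal projection onto $V\setminus I$. Say that $\mathcal D$ *fits* a family $\mathcal J$ if a single parameter $\tilde\Gamma$ for $\mathcal D$ satisfies $\tilde\Gamma P_I\tilde\Gamma^\top=\Gamma P_I\Gamma^\top$ for all $I\in\mathcal J$.

**LEMMA 4.** *In the setting of Proposition 4, let $\emptyset\ne\mathcal J\subseteq\mathcal I$, $T=\bigcap_{I\in\mathcal J}I$ and $g=|\mathcal D^T|-|\mathcal D_0^T|$.*

*(a) If $\mathcal D^I$ and $\mathcal D_0^I$ are Markov equivalent for all $I\in\mathcal J$, then $\mathcal D$ fits $\mathcal J$ and $g=0$.*

*(b) If $\mathcal D$ fits $\mathcal J$, then $g\ge0$. If moreover $g=0$, then $\mathcal D^I$ and $\mathcal D_0^I$ are Markov equivalent for all $I\in\mathcal J$.*

*Proof.* Consider an auxiliary problem whose true model is obtained by intervening on $T$ with unit variances. Its true DAG is $\mathcal D_0^T$ and its candidate is $\mathcal D^T$. Its design has one row for each target in $\mathcal J\cup\{V\setminus T\}$, and is conservative.

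(a) In the auxiliary problem, $R=0$ by Section 2·2, so $g=0$. Lemma 3 and (S7) give $K=0$. By (S2) and (S3), $\mathcal D$ fits $\mathcal J$.

(b) For each $I\in\mathcal J$, the law $\mathcal N(0,\Sigma^I)$ is Markov with respect to $\mathcal D^I$. By faithfulness, the skeleton of $\mathcal D^I$ contains that of $\mathcal D_0^I$. Taking unions over $I$ shows that the skeleton of $\mathcal D^T$ contains that of $\mathcal D_0^T$. Hence $g\ge0$.

Now let $g=0$. Suppose that for some $I'\in\mathcal J$, the graph $\mathcal D^{I'}$ has an edge $v\to u$ whose ends are not adjacent in $\mathcal D_0^{I'}$. They are adjacent in $\mathcal D_0^T$. So $u\to v$ in $\mathcal D_0$, with $u\notin I'$ and $v\in I'\setminus T$. Choose $I\in\mathcal J$ with $v\notin I$. Then $u\to v$ in $\mathcal D_0^I$, which forces $v\to u$ in $\mathcal D^I$ and $u\notin I$.

In the auxiliary problem, the fitting parameter with unit variances on $T$ has $k_i=0$ in every row. Its matrix $M$ is orthogonal by Lemma 1. Since $Z_i=0$, this matrix commutes with $P_I$ and $P_{I'}$, and hence with $P_{I\cup I'}=P_IP_{I'}$. So the same parameter also fits $I\cup I'$.

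Next take the model with covariance $\Sigma^I$ as the truth and $\mathcal D^I$ as the candidate. Use three rows, with targets $I$, $I\cup I'$ and $V\setminus I$. This design is conservative, and again all $k_i$ can be taken to vanish. The second row separates $u$ and $v$. Lemmas 1 and 2 then give a zero partial correlation between $u$ and $v$ under $\Sigma^I$, contradicting faithfulness.

Thus $\mathcal D^I$ and $\mathcal D_0^I$ have the same skeleton for every $I\in\mathcal J$. A set that d-separates the ends of an unshielded triple in $\mathcal D^I$ also does so in $\mathcal D_0^I$, by faithfulness. In either graph, such a set contains the middle node exactly when the triple is a non-collider. The v-structures therefore agree. □

*Proof of Proposition 4.* Split the sequence into finitely many subsequences, on each of which the targets $I_1,\dots,I_h$ have sizes $n^{(1)}\ge\dots\ge n^{(h)}$. Then $\mathcal I_\infty=\{I_1,\dots,I_{k_*}\}$ for some $k_*\ge1$. Put $n^{(h+1)}=1$, and let $g_k$ be the value of $g$ for $\{I_1,\dots,I_k\}$.

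If $I_k$ is the first target that leaves $j$ free, then $n^{(k)}\le n_j\le hn^{(k)}$. Summation by parts gives
$$
\sum_j\big\{|\mathrm{pa}_{\mathcal D}(j)|-|\mathrm{pa}_{\mathcal D_0}(j)|\big\}\log n_j=\sum_{k=1}^hg_k\log\frac{n^{(k)}}{n^{(k+1)}}+O(1).\tag{S11}
$$

Suppose first that $\mathcal D$ does not fit $\mathcal I_\infty$. By Lemma 4(a), Markov equivalence fails for some $I\in\mathcal I_\infty$. Let $s\le k_*$ be the least index such that $\mathcal D$ does not fit $\{I_1,\dots,I_s\}$. The best-fitting parameters lie in a fixed compact set of parameters for $\mathcal D$. On this set,
$$
\sum_{k\le s}\big\|\tilde\Gamma P_{I_k}\tilde\Gamma^\top-\Gamma P_{I_k}\Gamma^\top\big\|_F^2
$$
is continuous and positive, hence bounded away from zero. By (S2) and (S3), $K(\mathcal D)\ge c_0n^{(s)}$ for some $c_0>0$. The terms of (S11) with $k<s$ are nonnegative by Lemma 4(b), and the others are $O(\log n^{(s)})$. Since $n^{(s)}\to\infty$, formula (5) gives $\mathrm{BF}(\mathcal D,\mathcal D_0)\to0$ in probability.

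Suppose instead that $\mathcal D$ fits $\mathcal I_\infty$. Evaluating $\sum_ik_i$ at a fitting parameter shows that $K(\mathcal D)=O(1)$. The terms of (S11) with $k>k_*$ are bounded, and those with $k\le k_*$ are nonnegative.

If $g_{k_*}>0$, the term with $k=k_*$ diverges, so the Bayes factor tends to zero in probability. In this case Markov equivalence fails for some $I\in\mathcal I_\infty$, by Lemma 4(a).

If $g_{k_*}=0$, Lemma 4(b) gives Markov equivalence for every $I\in\mathcal I_\infty$. Lemma 4(a) then gives $g_k=0$ for all $k\le k_*$, so that $\log\mathrm{BF}(\mathcal D,\mathcal D_0)=O_P(1)$.

The assertion about the posterior follows because there are finitely many DAGs. □
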